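\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\sloppy

\title{Weighted Capacity and the Simulation Complexity of Constrained Markov Decision Processes with a Given Policy Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many simulator calls are needed to solve a discounted constrained Markov decision process over a given set of stationary deterministic policies. The answer is a combinatorial quantity of the set. It governs four problems at once: deciding whether a feasible policy exists, estimating the feasible set, evaluating all policies, and selecting a best feasible policy. The upper and lower bounds agree up to polylogarithmic factors and a constant factor in the accuracy. They hold for every set of at least two policies on at least four states, uniformly over discount factors bounded away from zero. The worst case is taken over systems that may vary with time, or over time-invariant systems in which states may be duplicated without limit. In particular, for $m$ policies, a fixed action set $A$ and a fixed cost discount factor $\beta$, estimating the feasible set of a time-invariant system to accuracy $\epsilon$ takes $\epsilon^{-2}\min\{m,\epsilon^{-\alpha}\}^{\max\{0,1-2/\alpha\}}$ calls in the worst case, up to logarithms, where $\alpha=\ln|A|/\ln(1/\beta)$.
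\end{abstract}

\begin{IEEEkeywords}
constrained Markov decision processes, simulation, sample complexity, spanning capacity, Natarajan dimension
\end{IEEEkeywords}

\section{Introduction}

Let a controlled system start from a fixed state $x_0$ and evolve by
$x_{t+1}=f_t(x_t,a_t,w_t)$, $t=0,1,2,\dots$.
The states lie in a finite set $X$, the action $a_t$ lies in a nonempty subset $A(x_t)$ of a finite set $A$, and the disturbances $w_t$ are independent and uniform on $[0,1]$. A \emph{policy} is a map $\pi:X\to A$ with $\pi(x)\in A(x)$. Its value and its constraint value are
\[
V^\pi=E\Big[\sum_{t\ge0}\gamma^tR_t(x_t,\pi(x_t),w_t)\Big],\qquad
J^\pi=E\Big[\sum_{t\ge0}\beta^tC_t(x_t,\pi(x_t),w_t)\Big],
\]
where $\gamma,\beta\in(0,1)$. Rewards lie in $[0,1-\gamma]$ and costs in $[0,1-\beta]$, so both values lie in $[0,1]$. This constrained Markov decision process (CMDP) is \emph{time-invariant} if $f_t,R_t,C_t$ do not depend on $t$. A nonempty policy set $\Pi$ and a bound $K>0$ are given. For real $\epsilon$, put $\Pi_f^\epsilon=\{\pi\in\Pi:J^\pi\le K+\epsilon\}$.

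An algorithm knows everything except $f_t,R_t,C_t$. In one \emph{call} it names a triple $(t,x,a)$ and receives $(f_t,R_t,C_t)(x,a,w)$ for a fresh, unobserved $w$. For $\epsilon\in(0,1)$ we study four problems.
\begin{itemize}
\item[(P1)] \emph{Solvability.} Answer ``some'' if $\Pi_f^{-\epsilon}\ne\emptyset$ and ``none'' if $\Pi_f^{\epsilon}=\emptyset$. Otherwise either answer is correct.
\item[(P2)] \emph{Feasible set.} Output a set $\Delta$ with $\Pi_f^{-\epsilon}\subseteq\Delta\subseteq\Pi_f^{\epsilon}$.
\item[(P3)] \emph{Evaluation.} Estimate all $J^\pi$, $\pi\in\Pi$, simultaneously to within $\epsilon$.
\item[(P4)] \emph{Selection.} Output $\hat\pi\in\Pi_f^{\epsilon}$ with $V^{\hat\pi}\ge V^\pi-\epsilon$ for all $\pi\in\Pi_f^{-\epsilon}$. The answer ``none'' is allowed if $\Pi_f^{-\epsilon}=\emptyset$.
\end{itemize}
Let $N_i(\Pi,\epsilon)$ be the least budget of calls with which some adaptive randomized algorithm solves (P$i$) with probability at least $2/3$, for every system and every $K$.

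Chang~\cite{chang} studied (P2), and a version of (P4), for time-invariant systems. His algorithms simulate every policy separately. They solve (P2) with about $|\Pi|/((1-\beta)\epsilon^2)$ calls, whatever the number of states, and he closes by asking for a non-enumerative way to generate the feasible set. We ask how much can be saved, for each set $\Pi$.

The trajectory trees of Kearns, Mansour and Ng~\cite{kmn} let many policies share one simulation. The closest earlier result is the analysis of this method by Jia, Li, Rakhlin, Sekhari and Srebro~\cite{jia}, for unconstrained finite-horizon problems with stage-dependent dynamics and policies. They introduce the \emph{spanning capacity}, the largest number of state--action pairs that $\Pi$ can reach at one stage of a deterministic system. Their lower bound is proportional to this capacity. Their upper bound is larger by $\ln|\Pi|$ and a polynomial in the horizon, and $\ln|\Pi|$ can essentially be replaced by the Natarajan dimension of $\Pi$; see also~\cite{li}. This missing factor can be as large as $|X|$, so the gap can contain the whole dependence on the state space. We close it for stationary policies under discounting. In general, neither the capacity nor its product with the dimension is the answer.

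Our approach is to weight each reachable pair by the dimension of the policies that reach it. A set $F\subseteq\Pi$ \emph{shatters} states $y_1,\dots,y_d$ if there are actions $a_i\ne b_i$ such that every vector in $\prod_i\{a_i,b_i\}$ equals $(\pi(y_i))_i$ for some $\pi\in F$. The largest such $d$ is the Natarajan dimension $\dim F$~\cite{natarajan}. Put $D(F)=1+\dim F$ for $F\ne\emptyset$, and $D(\emptyset)=0$.

A \emph{routing} $g=(g_0,g_1,\dots)$ is a deterministic system $x_{t+1}=g_t(x_t,a_t)$ started at $x_0$. The \emph{cell} $F^g_t(x,a)$ is the set of policies in $\Pi$ that, under $g$, are at $x$ and choose $a$ at time $t$. Define the \emph{weighted capacity} $W_t$ and its discounted form by
\begin{equation}\label{eq:def}
W_t=\max_g\sum_{x,a}D\big(F_t^g(x,a)\big),\qquad
\Gamma_\beta(\epsilon)=\frac{1}{(1-\beta)\epsilon^2}\max_{t\ge0:\ \beta^t\ge\epsilon}\beta^{2t}W_t
\quad(0<\epsilon\le1).
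\end{equation}
Counting each nonempty cell once would give the spanning capacity at time $t$.

Fix $\gamma_0\in(0,1)$ and put $c_0=10^4\gamma_0^{-5}$. Suppose that $|X|\ge4$, $|\Pi|\ge2$, $\beta,\gamma\ge\gamma_0$ and $\epsilon\le1/c_0$. We prove that
\begin{equation}\label{eq:main}
\frac{c\,\Gamma(c_0\epsilon)}{\ln^4\big(2\Gamma(c_0\epsilon)\big)}\ \le\ N_i(\Pi,\epsilon)\ \le\ c'\,\Gamma(\epsilon/4)\ln^8\Gamma(\epsilon/4),
\end{equation}
where $\Gamma=\Gamma_\beta$ for $i=1,2,3$ and $\Gamma=\Gamma_{\max\{\beta,\gamma\}}$ for $i=4$. Here $c'$ is absolute and $c>0$ depends only on $\gamma_0$. No factor of $\ln|\Pi|$, $\ln|X|$ or $1/(1-\beta)$ is hidden. In this sense, merely deciding whether a feasible policy exists costs as much as evaluating all policies.

The upper bound applies in particular to time-invariant systems. The lower bound uses a finite clock that the policies do not read. Placing the clock in the state gives matching bounds for time-invariant systems, when the budget must hold however many states the policies treat alike (Theorem~\ref{thm:inv}). For a fixed action set and discount factor, the worst-case budget for $m$ policies is then sublinear in $m$ (Corollary~\ref{cor:m}). It is polylogarithmic in $m$ when $|A|\beta^2\le1$.

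Several ingredients come from elsewhere. The shared simulations are those of~\cite{kmn,jia}, and the telescoping estimator is in the style of multilevel Monte Carlo~\cite{giles}. In the lower bound, routing policies to separate estimation problems follows~\cite{jin,jia}, and the slow self-loop follows~\cite{azar}. Poissonized moment matching comes from lower bounds for support-size estimation~\cite{valiant,wu}. The new elements are the quantity~\eqref{eq:def}, the rule of pruning by dimension, and a matching construction for an arbitrary $\Pi$.

Other recent work treats different questions. These include bounds in terms of the coverage of a particular system~\cite{kls}, and learning only from trajectories that start at the initial state~\cite{jia,online}.

\section{Algorithm}

A \emph{scenario} $\omega$ is a table holding one independent simulator answer for each triple $(t,x,a)$. An entry is generated by a call when it is first read. The next states in the table form a routing. Under this routing each policy has a path of states, actions and costs, and this path has the policy's true distribution.

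The following subroutine moves all policies through a scenario and abandons groups of small dimension.

\medskip
\noindent\textbf{Run}$(\omega,q,T)$
\begin{itemize}
\item[1.] \textbf{Initialization:} Every policy in $\Pi$ is live and at $x_0$.
\item[2.] \textbf{Loop:} For $t=0,\dots,T$:
\begin{itemize}
\item[2.1] \textbf{Grouping:} Partition the live policies by their current state--action pair.
\item[2.2] \textbf{Pruning:} Stop each group $G$ with $D(G)<q$. Its members are no longer live.
\item[2.3] \textbf{Simulation:} For each remaining group, with pair $(x,a)$, read entry $(t,x,a)$ of $\omega$. Charge each member $\beta^t$ times the cost, and move it to the next state.
\end{itemize}
\end{itemize}
\medskip

A large threshold $q$ makes a run cheap. A small threshold makes it expensive, but the correction it supplies concerns only groups of small dimension, so few scenarios are needed. The main algorithm balances these two effects. It also spends fewer scenarios on later times.

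\medskip
\noindent\textbf{Pruned-Scenario Evaluation (PSE)}
\begin{itemize}
\item[1.] \textbf{Initialization:} Given $\epsilon,\delta\in(0,1)$, set
\begin{gather*}
H=\min\{t:\beta^t<\epsilon/2\},\quad B=\lfloor\log_2(2/\epsilon)\rfloor+1,\quad Q=\lfloor\log_2D(\Pi)\rfloor+1,\\
\eta=\epsilon/(2BQ),\qquad \Lambda=\ln\big(\Gamma_\beta(\epsilon/2)/\delta\big).
\end{gather*}
For $0\le b<B$ let $I_b=\{0\le t<H:2^{-b-1}<\beta^t\le2^{-b}\}$. Discard the empty blocks and put $t_b=\max I_b$.
\item[2.] \textbf{Loop:} For each block $b$ and each $k=0,\dots,Q-1$:
\begin{itemize}
\item[2.1] \textbf{Sampling:} Take $n_{b,k}=\lceil c_*2^k4^{-b}\eta^{-2}\Lambda\rceil$ new scenarios, where $c_*\ge1$ is a large absolute constant.
\item[2.2] \textbf{Correction:} Let $Z^\pi_{b,j}(\omega)$ be the total charged to $\pi$ at times in $I_b$ by Run$(\omega,2^j,t_b)$. Let $\hat Y^\pi_{b,k}$ be the mean over these scenarios of
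$Y^\pi_{b,k}(\omega)=Z^\pi_{b,k}(\omega)-Z^\pi_{b,k+1}(\omega)$.
\end{itemize}
\item[3.] \textbf{Output:} $\hat J^\pi=\sum_{b,k}\hat Y^\pi_{b,k}$ for $\pi\in\Pi$, and $\Delta=\{\pi:\hat J^\pi\le K\}$.
\end{itemize}
\medskip

For (P1), report whether $\Delta$ is empty. For (P4), also run PSE on the rewards, with discount factor $\gamma$ and accuracy $\epsilon/2$. Return the member of $\Delta$ with the largest estimated value, or ``none'' if $\Delta=\emptyset$.

\section{Complexity Analysis}

We begin with some elementary properties of the weights.

\begin{lem}\label{lem:basic}
The function $D$ is monotone, $D(F\cup G)\le D(F)+D(G)$, and $D(F)\le1+\log_2|F|$ for $F\ne\emptyset$. Moreover,
\[
D(\Pi)\le W_t\le W_{t+1}\le|A|W_t,
\]
and $\Pi$ uses at most $W_1$ actions at any state.
\end{lem}
\begin{IEEEproof}
Monotonicity and the logarithmic bound are immediate. Suppose that $F,G$ are nonempty and that $F\cup G$ shatters $D(F)+D(G)$ states. Then $F$ misses one of the required patterns on the first $D(F)$ states, and $G$ misses one on the others. Neither realizes the concatenation, a contradiction. This proves subadditivity, and hence $D(\Pi)\le W_t$.

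Prefixing a routing with a step that sends every pair to $x_0$ gives $W_t\le W_{t+1}$. Each cell at time $t$ splits into at most $|A|$ parts according to the next action, and the cells at time $t+1$ are unions of these parts. So $W_{t+1}\le|A|W_t$. For the last claim, let $g_0$ send every pair to the state in question.
\end{IEEEproof}

When $|A|$ and the discount factors are fixed, $W_{t+1}\le|A|W_t$ implies $\Gamma(\epsilon/4)=O(\Gamma(c_0\epsilon))$. The difference between the two accuracies in~\eqref{eq:main} then affects only constants.

\subsection{The PSE algorithm performance}

We use two standard facts.
\begin{itemize}
\item[(F1)] A class of Natarajan dimension at most $d$, on $s$ points with at most $r$ labels each, has at most $(sr^2)^d$ members~\cite[Lemma~29.4]{ssbd}.
\item[(F2)] Suppose that a finite family of $[0,M]$-valued functions has at most $G$ distinct value vectors on every $n$-tuple of points. With probability at least $1-\delta'$, all means over $n$ i.i.d.\ points are within
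\[
M\Big(\sqrt{8\ln(2G)/n}+\sqrt{\ln(1/\delta')/(2n)}\Big)
\]
of their expectations. This combines symmetrization, Massart's lemma and McDiarmid's inequality~\cite[Ch.~26]{ssbd}.
\end{itemize}

\begin{thm}\label{thm:upper}
For every $\Pi$ and every system, PSE makes $O(\Gamma_\beta(\epsilon/2)\Lambda^8)$ calls, with an absolute constant. With probability at least $1-\delta$, $|\hat J^\pi-J^\pi|\le\epsilon$ for all $\pi\in\Pi$.
\end{thm}
\begin{IEEEproof}
Put $W=W_{H-1}$. Each of $W$, $1/\epsilon$ and $1/(1-\beta)$ is at most $\Gamma_\beta(\epsilon/2)$, and $2^k\le D(\Pi)\le W$ for $k<Q$. Hence
\[
B,Q=O(\Lambda),\qquad H=O\big(\Lambda/(1-\beta)\big),\qquad \ln(n_{b,k}HW)\le\ln c_*+O(\Lambda).
\]

\emph{Bias.} Fix $\omega$. By induction on $t$ and monotonicity of $D$, every policy live at threshold $2q$ is live at threshold $q$. Thus the run at $2q$ needs no additional calls. Since costs are at most $1-\beta$, it also follows that $0\le Y^\pi_{b,k}\le2^{-b}$.

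At threshold $1$ no policy is stopped. At threshold $2^Q$ all are stopped at time $0$. Therefore $\sum_kY^\pi_{b,k}=Z^\pi_{b,0}$, and $\sum_{b,k}E[Y^\pi_{b,k}]$ is the expected discounted cost of the first $H$ steps. This differs from $J^\pi$ by at most $\beta^H<\epsilon/2$.

\emph{Deviation.} Fix $b,k$ and any $n=n_{b,k}$ scenarios, and put $s=nHW$. We count the vectors $(Y^\pi_{b,k}(\omega_j))_{j\le n}$ as $\pi$ ranges over $\Pi$.

If the vector of $\pi$ is nonzero, then $\pi$ belongs to a group stopped at threshold $2^{k+1}$ in one of the scenarios. Distinct groups at a given time lie in distinct cells of that scenario's routing. So there are at most $s$ stopped groups in all, each of dimension less than $2^{k+1}$.

The unpruned paths of all policies in these scenarios visit at most $s$ states before time $H$. At most $W$ actions are used at each of them. This follows from Lemma~\ref{lem:basic} if $H\ge2$, and if $H=1$ the only such state is $x_0$. Two policies that agree on these states have the same paths and are stopped together, so they have the same vector. By (F1), the number of vectors is at most
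\[
1+s(sW^2)^{2^{k+1}}\le(2s)^{7\cdot2^k}.
\]
Apply (F2) with $\delta'=\delta/(BQ)$. With probability at least $1-\delta'$,
\[
\max_\pi\big|\hat Y^\pi_{b,k}-E[Y^\pi_{b,k}]\big|
\le2^{-b}\,O\Big(\sqrt{2^k(\Lambda+\ln c_*)/n_{b,k}}\Big)\le\eta,
\]
provided $c_*$ is large enough. Summing over $b,k$ bounds the total deviation by $\epsilon/2$, with probability at least $1-\delta$.

\emph{Calls.} At threshold $2^k$, each call at time $t$ belongs to a different cell of weight at least $2^k$. There are at most $W_t/2^k$ such cells, so a run costs at most $HW_{t_b}/2^k$ calls. Since $2^{-b}\ge\epsilon/2\ge\eta$, rounding at most doubles $n_{b,k}$. Also $4^{-b}\le4\beta^{2t_b}$. The total is therefore at most
\[
8c_*BQH\eta^{-2}\Lambda\max_{t<H}\beta^{2t}W_t=O\big(\Gamma_\beta(\epsilon/2)\Lambda^8\big).
\]
\end{IEEEproof}

On the event in the theorem, $\Delta$ solves (P2) and hence (P1). Since $\Gamma_\beta(\epsilon)$ is nondecreasing in $\beta$ and nonincreasing in $\epsilon$, taking $\delta=1/6$ gives the upper bound in~\eqref{eq:main} for all four problems.

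\subsection{The performance of an arbitrary algorithm}

The lower bound uses two distributions that are hard to tell apart. One never produces a value below $1$, and the other often produces $0$.

\begin{lem}\label{lem:prior}
For every integer $L\ge1$ there are finitely supported probability measures $\nu_0$ on $[1,4L^2]$ and $\nu_1$ on $[0,4L^2]$ with the same moments of orders up to $L+1$, with mean at most $7$, and with $\nu_1(\{0\})\ge1/4$.
\end{lem}
\begin{IEEEproof}
Take the $L+2$ nodes $1$, $2$ and $4j^2$, $1\le j\le L$. For each node $v$, let $\ell_v=\prod_{v'\ne v}v'/(v'-v)$, where $v'$ ranges over the other nodes. Lagrange interpolation gives $p(0)=\sum_v\ell_vp(v)$ for every polynomial $p$ of degree at most $L+1$.

Since $\sum_{j\ge2}j^{-2}<2/3$,
\[
|\ell_1|=2\prod_{j\le L}\Big(1-\frac1{4j^2}\Big)^{-1}\le\frac{16}5,\qquad
|\ell_2|=\prod_{j\le L}\Big(1-\frac1{2j^2}\Big)^{-1}\le3.
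\]
For the other nodes,
\[
|\ell_{4j^2}|=\frac{2}{(4j^2-1)(4j^2-2)}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac2{3j^4}.
\]
Thus $\sum_v|\ell_v|<7$ and $\sum_vv|\ell_v|<14$.

Consider the signed measure with mass $1$ at $0$ and mass $-\ell_v$ at each node $v$. Its positive and negative parts have equal moments of orders $0,\dots,L+1$. Their common mass lies in $[1,4]$, and their common first moment is at most $7$. Normalize them to obtain $\nu_1$ and $\nu_0$, respectively.
\end{IEEEproof}

\begin{thm}\label{thm:lower}
Let $|X|\ge4$ and $\beta\ge\gamma_0$. For every $\Pi$ and every $t\ge0$ with $\beta^t\ge c_0\epsilon$,
\[
N_1(\Pi,\epsilon)\ge\frac{c\,\beta^{2t}W_t}{(1-\beta)\epsilon^2\ln^4(2W_t)},
\]
where $c>0$ depends only on $\gamma_0$.
\end{thm}
\begin{IEEEproof}
Put
\[
\rho=1-\beta,\qquad \kappa=10^4\epsilon\beta^{-t-4}\le1,\qquad L=\lceil2\log_2W_t\rceil+14,\qquad K=\tfrac12-2\epsilon.
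\]
Fix a routing $g$ attaining $W_t$. For each pair $e=(x,a)$ whose cell $F_e=F^g_t(x,a)$ is nonempty, fix a largest set shattered by $F_e$, together with its pairs of actions. This set does not contain $x$, because the policies in $F_e$ agree there.

\emph{Step 1: roles of the states.} Partition $X$ uniformly at random into two \emph{sinks} $z_+,z_-$, a set of $\lceil(|X|-2)/2\rceil$ \emph{waiting} states, and a set of $\lfloor(|X|-2)/2\rfloor$ \emph{test} states. Independently give every state--action pair a fair mark $\chi(y,b)\in\{0,1\}$.

Call $e=(x,a)$ \emph{active} if $F_e\ne\emptyset$ and $x$ is a waiting state. For active $e$, retain those states of its shattered set that are test states and whose two actions have different marks. Let $d_e$ be the number retained, or $1$ if none is retained.

A pair with a nonempty cell is active with probability at least $1/4$. Given this, each of its shattered states is retained with probability at least $1/8$. Since $\max\{1,r\}\ge(1+r)/2$, the expectation of $\sum_{e\text{ active}}d_e$ is at least $W_t/64$. Fix roles and marks such that
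\begin{equation}\label{eq:sum}
\sum_{e\text{ active}}d_e\ge W_t/64.
\end{equation}
The policies in $F_e$ realize every pattern of marks on the states retained for $e$. Different pairs may share test states.

\emph{Step 2: the system.} A \emph{neutral exit} is a move to $z_+$ or $z_-$ with equal probabilities. Before time $t$ the system follows $g$. At time $t$, waiting states stay where they are and all other states exit neutrally. From time $t+1$ on, the sinks are absorbing, with cost $\rho$ at $z_+$ and cost $0$ at $z_-$. Every other cost is $\rho/2$, and all rewards are zero.

Times $t+1,t+3,\dots$ form phase 1, and times $t+2,t+4,\dots$ form phase 2. In these phases, a test state with an action of mark $0$ exits neutrally. With an action of mark $1$, it moves to $z_+$ in phase 2 and to $z_-$ in phase 1.

Let $e=(x,a)$ be active, with $d=d_e$ and retained states $y_1,\dots,y_d$. It has unknown parameters $u_1,\dots,u_d\ge0$. Put
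\[
\theta_i=1+\kappa(u_i-1)\ge0,\qquad r_i=\beta\rho\theta_i/d,\qquad\sigma=\sum_ir_i.
\]
In phase 1 the pair moves to $y_i$ with probability $r_i/(1+\sigma)$. In phase 2 it moves to $y_i$ with probability $\rho/d$. Otherwise it stays at $x$.

If no state was retained for $e$, replace the move to $y_1$ by a direct move to a sink. This sink is $z_+$ with probability $(1+\beta)/2$ in phase 1 and $(1-\beta)/2$ in phase 2. All unspecified transitions are neutral exits.

\emph{Step 3: the values.} Measure a cost-to-go $J$ by $U=2J-1$, so that the sinks have values $\pm1$. A policy that lies in no active cell has $J^\pi=1/2$.

Let $\pi\in F_e$ with $e$ active. Put $\chi_i=\chi(y_i,\pi(y_i))$, or $\chi_1=1$ if no state was retained. The value on arrival after exit $i$ is $\beta\chi_i$ if the exit is taken in phase 1, and $-\beta\chi_i$ if it is taken in phase 2. So the values $U_1,U_2$ of $\pi$ at $x$ in the two phases satisfy
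\[
(1+\sigma)U_1=\beta^2\sum_ir_i\chi_i+\beta U_2,\qquad
U_2=-\frac{\beta^2\rho}{d}\sum_i\chi_i+\beta^2U_1.
\]
Since $J^\pi=(1+\beta^{t+1}U_1)/2$, we obtain
\begin{equation}\label{eq:value}
J^\pi=\frac12+\frac{\beta^{t+4}\rho\kappa}{2(1-\beta^3+\sigma)}\cdot\frac1d\sum_{i=1}^d\chi_i(u_i-1).
\end{equation}

Under the prior $P_0$, the parameters of all active pairs are independent with law $\nu_0$. Then $J^\pi\ge1/2>K+\epsilon$ for all $\pi$, and the only correct answer is ``none''.

The prior $P_e$ is the same, except that the parameters of $e$ have law $\nu_1$. Their fraction of zeros has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Their average exceeds $196$ with probability at most $1/28$. Hence, with probability at least $3/28$, the fraction of zeros is at least $1/8$ and
\[
1-\beta^3+\sigma\le3\rho+\rho(1+196)=200\rho.
\]
On this event, choose $\pi\in F_e$ with $\chi_i=1$ exactly when $u_i=0$. By~\eqref{eq:value},
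\[
J^\pi\le\tfrac12-\beta^{t+4}\kappa/3200<K-\epsilon,
\]
and the only correct answer is ``some''.

\emph{Step 4: few calls do not separate the priors.} Only phase-1 calls at $e$ depend on the parameters of $e$. Given the parameters, these calls are described by i.i.d.\ labels in $\{0,1,\dots,d\}$, with probabilities proportional to $1,r_1,\dots,r_d$. Label $0$ means staying at $x$. Put
\[
\tau_e=\frac{d_e}{16\rho\kappa^2L^4},\qquad n_e=\lfloor\tau_e/200\rfloor.
\]
We claim that the laws of the first $n_e$ labels under $P_0$ and $P_e$ are within $0.02$ in total variation.

Generate the labels by superposing independent Poisson processes of rates $1,r_1,\dots,r_d$. The count of label $i\ge1$ up to time $\tau_e$ is Poisson with mean $\lambda\theta_i$, where $\lambda=\tau_e\beta\rho/d$. Let $h_\theta$ be the density of $\mathrm{Poi}(\lambda\theta)$ with respect to $\mathrm{Poi}(\lambda)$. Direct summation gives
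\[
E_{\mathrm{Poi}(\lambda)}[h_\theta h_{\theta'}]=e^{\lambda(\theta-1)(\theta'-1)}.
\]
For $j=0,1$, let $\bar h_j$ be the average of $h_{1+\kappa(u-1)}$ over $u\sim\nu_j$. Expanding the exponential gives
\[
E_{\mathrm{Poi}(\lambda)}\big[(\bar h_1-\bar h_0)^2\big]
=\sum_{k\ge0}\frac{(\lambda\kappa^2)^k}{k!}\Big(\int(u-1)^k\,d(\nu_1-\nu_0)\Big)^2
\le\sum_{k\ge L+2}\frac4{k!}\le4\cdot2^{-L}.
\]
Here we used Lemma~\ref{lem:prior}, $|u-1|\le4L^2$, and $16\lambda\kappa^2L^4\le1$. By Cauchy--Schwarz, the two laws of one count are within $2^{-L/2}$ in total variation.

Under either prior the counts are independent, and the count of label $0$ has law $\mathrm{Poi}(\tau_e)$. Given the counts, the order of the labels is uniform. So the laws of the label sequence up to time $\tau_e$ are within $d2^{-L/2}\le1/128$, because $d\le W_t$.

The claim is trivial if $n_e=0$. Otherwise $\tau_e\ge200$, and Chebyshev's inequality shows that the sequence has fewer than $n_e$ labels with probability at most $1/198$. As $1/128+2/198<0.02$, the claim follows.

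\emph{Step 5: counting calls.} By majority vote over a constant number of repetitions, we may assume that the algorithm errs with probability at most $0.01$. It then answers ``none'' with probability at least $0.99$ under $P_0$. Under $P_e$ it does so with probability at most $1-0.99\cdot3/28<0.894$.

Consider the event that it answers ``none'' after at most $n_e$ phase-1 calls at $e$. Given the first $n_e$ labels of $e$, this event has the same probability under both priors. By Step 4, its probability under $P_0$ is at most $0.914$.

Thus, under $P_0$, the algorithm makes at least $n_e+1>\tau_e/200$ phase-1 calls at $e$ with probability at least $0.076>1/14$. This holds for every active $e$. By~\eqref{eq:sum}, its expected number of calls is at least
\[
\sum_{e\text{ active}}\frac{\tau_e}{2800}\ge\frac{W_t}{2800\cdot1024\,\rho\kappa^2L^4}.
\]
Substituting $\rho$, $\kappa$ and $L$ proves the theorem.
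\end{IEEEproof}

Choose $t$ attaining $\Gamma_\beta(c_0\epsilon)$, and note that $W_t\le\Gamma_\beta(c_0\epsilon)$. A solution of (P2), (P3) or (P4) also solves (P1). This proves the lower bound in~\eqref{eq:main} with $\Gamma_\beta$ for all four problems. The next theorem supplies the bound with $\Gamma_\gamma$ for (P4), and so completes the proof of~\eqref{eq:main}.

\begin{thm}\label{thm:opt}
Let $|X|\ge4$, $|\Pi|\ge2$, $\gamma\ge\gamma_0$ and $\epsilon\le1/c_0$. Suppose that an algorithm with budget $N$ returns, for every system and with probability at least $2/3$, a policy $\hat\pi\in\Pi$ with $V^{\hat\pi}\ge\max_{\pi\in\Pi}V^\pi-\epsilon$. Then
\[
N\ge c\,\Gamma_\gamma(c_0\epsilon)/\ln^4\big(2\Gamma_\gamma(c_0\epsilon)\big),
\]
where $c>0$ depends only on $\gamma_0$.
\end{thm}
\begin{IEEEproof}
Take $\beta=\gamma$ and $\rho=1-\beta$. With rewards $\rho-C_t$, the algorithm minimizes $J^\pi$ to within $\epsilon$.

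Run it three times, and estimate the constraint value of each output with error less than $\epsilon/2$. To do so, follow the policy up to an independent time $T$ with $\Pr\{T=j\}=\rho\beta^j$, and record $C_T/\rho$. This is an unbiased estimate in $[0,1]$, and it takes $1/\rho$ calls on average. By the inequalities of Hoeffding and Markov, a fixed budget of $O(1/(\rho\epsilon^2))$ calls gives all three estimates with probability at least $0.9$.

Answer ``some'' if one estimate is at most $K+\epsilon/2$, and ``none'' otherwise. This solves (P1) with error probability at most $1/27+0.1<1/3$. Hence
\begin{equation}\label{eq:red}
N_1(\Pi,\epsilon)\le3N+O\big(1/(\rho\epsilon^2)\big).
\end{equation}

It remains to absorb the last term. Choose a test state $y$ at which two policies differ, and give their actions different marks. Choose three other states as a waiting state $x$ and the sinks. Use the system of Step 2 with $t=1$, $g_0\equiv x$ and $\kappa=20\epsilon\beta^{-5}\le1/2$. Let all pairs at $x$ have the single retained state $y$ and one common parameter $u\in\{0,2\}$.

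Now $1-\beta^3+\sigma\le5\rho$. By~\eqref{eq:value}, policies with different marks differ in cost by at least $2\epsilon$, and the better mark reveals $u$. A call depends on $u$ only through a Bernoulli variable of mean $r/(1+r)$, where $r=\beta\rho(1\pm\kappa)$. The relative entropy per call is therefore $O(\rho\kappa^2)$. The chain rule and Pinsker's inequality give $N=\Omega(1/(\rho\kappa^2))$.

So~\eqref{eq:red} yields $N_1(\Pi,\epsilon)=O(N)$, with a constant depending only on $\gamma_0$. Theorem~\ref{thm:lower} finishes the proof.
\end{IEEEproof}

\subsection{Time-invariant systems and examples}

Policies for a large system usually act through features, so many states receive the same treatment. To model this, let $\Pi^{(k)}$ be $\Pi$ acting on $X\times\{1,\dots,k\}$ through the first coordinate, with initial state $(x_0,1)$. Let $N_i^*(\Pi,\epsilon)$ be the supremum over $k$ of the budget needed to solve (P$i$) for $\Pi^{(k)}$ on \emph{time-invariant} systems.

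Write $F_{x,a}=\{\pi\in F:\pi(x)=a\}$, and define
\[
T_0(F)=D(F),\qquad T_{j+1}(F)=\max_{x\in X}\sum_aT_j(F_{x,a}),\qquad W_t^*=\sum_aT_t(\Pi_{x_0,a}).
\]

\begin{thm}\label{thm:inv}
Let $|\Pi|\ge2$, $\beta,\gamma\ge\gamma_0$ and $\epsilon\le1/c_0$. Then~\eqref{eq:main} holds for $N_i^*$, $i=1,\dots,4$, with $W_t$ replaced by $W_t^*$ in~\eqref{eq:def}.
\end{thm}
\begin{IEEEproof}
Duplication does not change Natarajan dimensions, since a shattered set cannot contain two copies of one state. The number $W_t^*$ is the largest total leaf weight of a decision tree that reads a policy at $t+1$ states, starting with $x_0$.

For any routing, the classes of policies with a common action sequence $a_0,\dots,a_t$ are the leaves of such a tree. Cells are unions of these classes, so subadditivity gives $W_t(\Pi^{(k)})\le W_t^*$. Equality holds for $k\ge|\Pi|$, because every nonempty node on a level of the tree can then be given its own copy of its state. The upper bound follows from Theorem~\ref{thm:upper}.

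For the lower bound, apply the constructions of Theorems~\ref{thm:lower} and~\ref{thm:opt} to $\Pi^{(k)}$ with $k=\max\{4,|\Pi|\}$. Each uses only $t+3$ stages, namely times $0,\dots,t$ and the two phases. Recording the stage in the state gives a time-invariant system for $\Pi^{(k(t+3))}$ with the same values. A call to this system is answered by one call to the original, so both proofs apply unchanged.
\end{IEEEproof}

We can now say how far the enumeration in~\cite{chang} can be improved in the worst case.

\begin{cor}\label{cor:m}
Fix $|A|\ge2$, $\beta$ and $\gamma$, and let $\alpha=\ln|A|/\ln(1/\beta)$. Let $m\ge2$, and let $\epsilon$ be at most a small constant depending on $\beta,\gamma$. Over all finite state sets, all sets of $m$ policies and all time-invariant systems, the worst-case budget for each of (P1)--(P3) is
\[
\epsilon^{-2}\min\{m,\epsilon^{-\alpha}\}^{\max\{0,\,1-2/\alpha\}},
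\]
up to factors polylogarithmic in $m/\epsilon$. The same holds for (P4) with $\max\{\beta,\gamma\}$ in place of $\beta$.
\end{cor}
\begin{IEEEproof}
There are at most $M_t=\min\{|A|^{t+1},m\}$ nonempty cells at time $t$, so $W_t\le M_t(1+\log_2m)$.

Conversely, take states $y_0=x_0,y_1,\dots,y_{\ell-1}$ with $|A|^\ell\ge m$. For $j=0,\dots,m-1$, let policy $j$ choose at $y_i$ the coefficient of $|A|^i$ in the base-$|A|$ expansion of $j$. Reading these states in order gives $W_t^*\ge M_t$.

Finally, $|A|\beta^2=|A|^{1-2/\alpha}$, and $\beta^t\ge\epsilon$ means $|A|^t\le\epsilon^{-\alpha}$. Hence $\max_{\beta^t\ge\epsilon}\beta^{2t}M_t$ has order $\min\{m,\epsilon^{-\alpha}\}^{\max\{0,1-2/\alpha\}}$. Apply Theorems~\ref{thm:upper} and~\ref{thm:inv}.
\end{IEEEproof}

With two actions, the exponent of $m$ is $0$ for $\beta\le1/\sqrt2$ and about $0.70$ for $\beta=0.9$.

Two examples show why each cell needs its own weight. Write $S=|X|$.

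First, let $\Pi$ consist of all policies with actions in $\{0,1\}$, together with $k$ constant policies that each use a further action of their own. Then $k+S\le W_t\le k+2^{t+1}S$. For $\beta\le1/\sqrt2$, $\Gamma_\beta(\epsilon)$ has order $(k+S)/\epsilon^2$, whereas the product of capacity and dimension is at least $kS$.

Second, let $\Pi=A^X$ with $|A|\ge2$ and $S\ge4$. Clearly $W_t\le S^2|A|$. Arrange $\lfloor S/2\rfloor$ states in a breadth-first $|A|$-ary tree rooted at $x_0$, and let pairs without a child loop on their own state. There are at least $\lfloor S/2\rfloor|A|/2$ such pairs, and the cell of each shatters all states outside the tree. So $W_t$ has order $S^2|A|$ for $t\ge\log_2S$, although the capacity is at most $S|A|$. If $1-\beta\le1/(2\lceil\log_2S\rceil)$ and $\epsilon\le1/2$, then $\Gamma_\beta(\epsilon)$ has order $S^2|A|/((1-\beta)\epsilon^2)$.

\section{Concluding Remarks}

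The lower bounds need either time variation or duplicated states, and this condition cannot simply be dropped. For a time-invariant system on $X$ itself and $\Pi=A^X$, unconstrained selection takes only $|X||A|/((1-\gamma)\epsilon^2)$ calls in our normalization, up to logarithms~\cite{azar,lwcc}. This is smaller than the value in the last example by a factor of $|X|$. We have not characterized the complexity of an arbitrary $\Pi$ in that narrower model, although Theorem~\ref{thm:upper} applies to it.

The bounds count simulator calls. PSE still keeps track of the listed policies and computes Natarajan dimensions, which can be expensive. The proof of Theorem~\ref{thm:upper} also works with $1+\log_2|F|$ in place of $D(F)$ throughout, and that version suffices for Corollary~\ref{cor:m}. It remains to find the implicitly described policy sets for which the budget~\eqref{eq:main} can be met with comparable running time.

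\end{document}
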